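\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Critical Loop Gain for Layered Contracting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layered optimization systems are designed on the premise that faster layers have settled. We determine, up to a constant factor in the exponent, how closely such a system can be made to follow a moving equilibrium. We consider nonlinear chains of $N$ layers in which, for every additive load, each layer contracts in a constant metric once the faster ones have equilibrated. Any scheme that only evaluates the vector fields is allowed. Let $G_k$ bound the loop gain between layers $k$ and $k+1$, and let $\kappa\ge\max(2,\max_kG_k)$ bound the ratio of Lipschitz constant to contraction rate in each reduced layer. For every gain profile, the optimal tracking lag, in the worst case over all dimensions, is $\kappa e^{\Theta(\Lambda)+O(1)}$, where $\Lambda$ is the largest sum along an orbit of the recursion $\sinh h_k=G_k\tanh h_{k+1}$. Equal gains $G$ give a sharp transition. The lag is bounded independently of depth for $G<1$, grows as $e^{\Theta(\sqrt N)}$ for $G=1$, and grows at least as $(G+\sqrt{G^2-1})^N$ for $G>1$. At $G=1$, a primal-dual flow with access to transposed Jacobians has only polynomial lag.
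\end{abstract}

\begin{IEEEkeywords}
Hierarchical architecture, contraction, time-scale separation, tracking, primal-dual dynamics
\end{IEEEkeywords}

\section{Introduction}

Systems that span many time-scales are usually organized as a stack of layers \cite{simon,chiang}. Each layer regards the slower ones as constant and the faster ones as settled. Nguyen, Vu, Turitsyn and Slotine \cite{nguyen} studied this practice with contraction analysis \cite{lohmiller}. After showing that primal-dual (PD) dynamics contracts in a skew metric, they considered a chain of contracting layers. They bounded the tracking error of each layer by a lag times the speed of its equilibrium. Their lags obey a recursion from the fast layers to the slow ones, valid when certain Lipschitz constants are small. This leaves a basic design question open: how much lag is forced by depth itself, and how much is due to the chosen dynamics?

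Later work gives sharper sufficient conditions for one or two time-scales \cite{davydov,cothren,carnevale}, and removes the need for separation when the sensitivities of the fast equilibria are available \cite{picallo}. Lower bounds are known for bilevel optimization \cite{ji}, and for a class of methods on multi-level problems with degenerate constraints \cite{pan}. General linear systems are known to be hard to solve without the transpose, even when well conditioned \cite{derezinski}. To our knowledge, none of this work identifies the couplings for which depth is harmless, or the cost of depth as a function of the couplings. We do both for chains of contracting layers.

\subsection{Layered dynamics and loop gains}

Consider $N\ge2$ layers with nearest-neighbor interactions, as in \cite{nguyen}, driven by an additive load $q$:
\begin{equation}\label{eq:layers}
\dot z_k=q_k(t)-F_k(z_{k-1},z_k,z_{k+1}),\qquad k=1,\dots,N.
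\end{equation}
Layer $N$ is the fastest. Each $z_k$ lies in a Euclidean space, and $F$ is $C^1$. The Jacobian $A=\partial_zF$ has diagonal blocks $A_k$ and off-diagonal blocks $B_k=\partial F_k/\partial z_{k+1}$ and $C_k=\partial F_{k+1}/\partial z_k$. Its pivots are
\[
D_N=A_N,\qquad D_k=A_k-B_kD_{k+1}^{-1}C_k .
\]
We assume that, at every point and with positive constants,
\begin{equation}\label{eq:ass}
\langle D_kx,x\rangle\ge\beta_k\|x\|^2,\quad \|D_k\|\le\kappa\beta_k,\quad \|B_k\|\le b_k,\quad \|C_k\|\le c_k .
\end{equation}
The matrix $-D_k$ is the Jacobian of layer $k$ after the faster layers have equilibrated, and every point is such a partial equilibrium for some load. The first condition therefore says that each reduced layer is $\beta_k$-contracting for every load. Constant metrics, such as the skew metric of a PD layer, are absorbed into the coordinates. The \emph{loop gains} are
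\[
G_k=\frac{b_kc_k}{\beta_k\beta_{k+1}},\qquad k=1,\dots,N-1 .
\]
After rescaling each $z_k$ and $F_k$ we may assume that
\begin{equation}\label{eq:norm}
\beta_k=1,\qquad b_k=c_k=\sqrt{G_k}.
\end{equation}
Errors are measured in the Euclidean norm of these coordinates. With $N$, $\kappa$ and the gains fixed, we call any such $F$, of any dimensions, a \emph{hierarchy}.

We do not require the system to follow \eqref{eq:layers}. A \emph{scheme} works in rounds $n=1,2,\dots$. In round $n$ it selects several points $z$, receives $F(z)-q(n)$ at each of them, and outputs $z(n)$. It knows $N$, $\kappa$ and the gains. It may be centralized and randomized, with unlimited memory and computation. The number of points in each round may be arbitrarily large, but must be bounded independently of the dimensions.

Let $z^\star(n)=F^{-1}(q(n))$. A scheme has \emph{lag} $\tau$ if, when started at $z(0)=z^\star(0)$,
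\[
\mathbb E\|z(n)-z^\star(n)\|\le\tau\sup_i\|z^\star(i)-z^\star(i-1)\|
\]
for all $n$, all hierarchies and all loads. Let $\tau^\star$ be the infimum of the achievable lags.

\subsection{Contributions}

For each layer $l$, define $h_{k,l}$ for $k<l$ by
\begin{equation}\label{eq:rec}
\sinh h_{k,l}=G_k\tanh h_{k+1,l},\qquad \tanh h_{l,l}=1,
\end{equation}
and set
\[
\Lambda=\max_l\sum_{k<l}h_{k,l},\qquad \Gamma=\max_l\sum_{k<l}G_kG_{k+1}\cdots G_{l-1}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $N\ge2$, all positive gains and every $\kappa\ge\max(2,\max_kG_k)$,
\[
\frac{\kappa}{10}\exp\!\big(\sqrt{1-\kappa^{-2}}\;\Lambda\big)\ \le\ \tau^\star\ \le\ C\kappa\exp(C\Lambda).
\]
The lower bound holds already for linear hierarchies. The upper bound holds for every $\kappa\ge1$. It is achieved by a deterministic scheme with two evaluations per round, in which each layer uses only the values of its own field.
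\end{theorem}

Section \ref{sec:lower} proves the lower bound and Section \ref{sec:upper} the upper bound. The recursion \eqref{eq:rec} arises in both, first as a pole cancellation and then as the boundary of a set of safe regularizations. Section \ref{sec:app} shows that the lag is bounded independently of depth exactly when $\Gamma$ is. It also derives the transition at $G=1$ and treats continuous time and PD architectures.

\section{Limits of layered architectures}\label{sec:lower}

We begin with two preliminaries. Let $\mathbf D=\diag(D_k)$, and let $\mathbf B$ and $\mathbf C$ be the strictly upper and lower block parts of $A$. Then $A=(I+\mathbf B\mathbf D^{-1})\mathbf D(I+\mathbf D^{-1}\mathbf C)$. The matrices $\mathbf B\mathbf D^{-1}$ and $\mathbf D^{-1}\mathbf C$ vanish at the $N$th power, and their positive powers have norm at most $\sqrt\Gamma$. With $\bar G=\max_kG_k$ we obtain
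\begin{equation}\label{eq:cond}
\|A^{-1}\|\le N^2(1+\Gamma),\qquad \|A-\mathbf D\|\le\bar G+2\sqrt{\bar G}\le1+2\bar G .
\end{equation}
Hadamard's theorem states that a $C^1$ map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism \cite{ortega}. In particular, $z^\star$ is well defined.

Next, a \emph{solver} is a scheme for a constant load and an arbitrary initial point. It has \emph{factor} $\theta$ in $n$ rounds if it guarantees $\mathbb E\|z(n)-z^\star\|\le\theta\|z(0)-z^\star\|$.

\begin{lemma}\label{lem:equiv}
A deterministic solver with factor $1/2$ in $n$ rounds yields a scheme with lag $3n$, using one more evaluation per round. Conversely, on linear hierarchies, a scheme with lag $\tau$ yields for every $n$ a solver with factor $\tau/n$ in $n$ rounds.
\end{lemma}

\begin{proof}
Divide time into epochs of $n$ rounds. Evaluating the field at a fixed reference point reveals the increments of the load. By subtracting them, we can run the solver with the load frozen at the first round of the epoch. Start each run from the previous result, and always output the latest result. If $z^\star$ moves by at most $v$ per round, the errors relative to the frozen targets satisfy $e_i\le(e_{i-1}+nv)/2$, so $e_i\le nv$. The target of the current output is at most $2n$ rounds old, which gives lag $3n$.

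For the converse, simulate the loads $q(i)=q+(1-i/n)(F(z(0))-q)$ for $0\le i\le n$. The equilibrium then moves from $z(0)$ to $z^\star$ at speed $\|z(0)-z^\star\|/n$.
\end{proof}

\subsection{A pole that moves from layer to layer}

The blocks of our hard hierarchies are functions of a shift. One evaluation will move information backward by at most one site, while the equilibrium will have a long backward tail. As in the Schur algorithm, we use a composition of automorphisms of the unit disc.

Fix an $l$ attaining the maximum in $\Lambda$, and define
\[
\cosh\hat h_l=\kappa,\qquad \sinh\hat h_k=G_k\tanh\hat h_{k+1}\quad(k<l),\qquad \hat\Lambda=\sum_{k<l}\hat h_k,\qquad p=\tanh\frac{\hat h_l+\hat\Lambda}{2}.
\]
Since $G_k\le\kappa$, induction gives $\cosh\hat h_k\le\kappa$. The functions $x/\sqrt{1+x^2}$ and $\arcsinh x$ are increasing and concave for $x\ge0$, and vanish at zero. Hence $\sinh\hat h_k\ge\tanh\hat h_l\,\sinh h_{k,l}$ for $k<l$, and
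\begin{equation}\label{eq:hat}
\hat\Lambda\ge\sqrt{1-\kappa^{-2}}\;\Lambda .
\end{equation}

\begin{lemma}\label{lem:symbols}
There are real rational functions $d_1,\dots,d_l$ of a complex variable $s$ with the following properties.
\begin{enumerate}
\item On $|s|=1$ we have $\operatorname{Re}d_k=1$ and $|d_k|\le\kappa$.
\item For $k<l$, the function $a_k=d_k+G_k/d_{k+1}$ has no pole in $|s|\le1$. The function $a_l=d_l$ is a linear combination of $s^{-1}$, $1$ and $s$.
\item For some $\varrho>0$ and all $n\ge0$, the coefficient of $s^{-n-1}$ in the Laurent series of $1/d_1$ on $|s|=1$ is $\varrho p^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_k=\tanh(\hat h_k/2)$, $\phi_{l+1}(s)=s$, and
\[
\phi_k=\frac{\phi_{k+1}-r_k}{1-r_k\phi_{k+1}},\qquad d_k=1+\frac{\sinh\hat h_k}{2}\Big(\phi_{k+1}-\frac1{\phi_{k+1}}\Big).
\]
Each $\phi_k$ is an automorphism of the disc. On the unit circle, therefore, $\operatorname{Re}d_k=1$ and $|d_k|\le\cosh\hat h_k\le\kappa$. The identities $\sinh\hat h_k=2r_k/(1-r_k^2)$ and $\tanh\hat h_k=2r_k/(1+r_k^2)$ give
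\begin{equation}\label{eq:partial}
\frac1{d_k}=\frac{(1-r_k^2)\phi_{k+1}}{(\phi_{k+1}-r_k)(1+r_k\phi_{k+1})}
=\frac{\tanh\hat h_k}{2\phi_k}+\frac{1+r_k^3\phi_{k+1}}{(1+r_k^2)(1+r_k\phi_{k+1})}.
\end{equation}
The last term has no pole in the closed disc. The only possible pole of $a_k$ there comes from
\[
\frac{G_k\tanh\hat h_{k+1}-\sinh\hat h_k}{2\phi_{k+1}},
\]
which vanishes by the recursion. Finally, the addition formula for $\tanh$ gives $\phi_1=(s-p)/(1-ps)$. Thus $1/\phi_1=-p+(1-p^2)/(s-p)$, and \eqref{eq:partial} gives the third property with $\varrho=\frac12(1-p^2)\tanh\hat h_1$.
\end{proof}

\subsection{A bound for all schemes}

We hide the shift by a random rotation. This follows the idea of resisting oracles \cite{nemirovski} and its randomized forms \cite{chewi,derezinski}.

\begin{lemma}\label{lem:lower}
On linear hierarchies, no solver has factor smaller than $p^n$ in $n$ rounds.
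\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$. Apply Lemma \ref{lem:symbols}, with the same $l$, after dividing $\kappa$ and all gains by $(1+\varepsilon)^2$. Write $p_\varepsilon$ for the resulting value of $p$, and multiply all $a_k$ and $d_k$ by $1+\varepsilon$. The tridiagonal matrix with diagonal $a_k$ and off-diagonal entries $\sqrt{G_k}$ then has pivots $d_k$. On the unit circle they satisfy $\operatorname{Re}d_k>1$ and $|d_k|<\kappa$.

Fix a solver with $n$ rounds. For $k<l$, replace $a_k$ by its Taylor polynomial of degree $w\ge1$. If $w$ is large, the new pivots $\tilde d_k$ still satisfy both inequalities. Moreover, the coefficient of $s^{-n-1}$ in $1/\tilde d_1$ is at least $c\,p_\varepsilon^n$, with $c>0$ independent of $n$.

Let $S$ be the cyclic shift $Se_j=e_{j+1}$ on $\mathbb R^m$, and let $O$ be a uniformly random orthogonal matrix. Take $F(z)=Az$, where
\[
A_k=Oa_k(S)O^T\quad(k\le l),\qquad B_k=C_k=\sqrt{G_k}\,I\quad(k<l).
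\]
The layers $k>l$ are uncoupled, with $A_k=I$. The pivots $O\tilde d_k(S)O^T$ are normal, so $F$ is a hierarchy. Take $z(0)=0$ and $q=(Oe_0,0,\dots,0)$. Then $O^Tz_1^\star=\tilde d_1(S)^{-1}e_0$. As $m\to\infty$, its coordinate along $e_{-n-1}$ tends to the Laurent coefficient above.

We reveal $O$ gradually on a growing subspace $\mathcal V$, initially $\mathbb Re_0$. Conditionally on the past, $O$ is a uniformly random isometry from $\mathcal V^\perp$ to $(O\mathcal V)^\perp$. Let $x$ be a block of a query or of the output. The component of $O^Tx$ in $\mathcal V^\perp$, if nonzero, has a uniformly random direction. We can generate that direction by projecting a fresh standard Gaussian vector $g$, so $O^Tx\in\mathcal V+\mathbb Rg$. Add $O^Tx$ to $\mathcal V$. To answer a round, also add the vectors $a_k(S)O^Tx$ that it requires, and reveal their images under $O$.

Each $a_k(S)$ involves only the powers $S^{-1},\dots,S^w$. By induction, $O^Tz_1(n)$ lies in
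\[
\mathcal W=\operatorname{span}\{S^je_0,\ S^jg_i/\sqrt m:\ -n\le j\le nw,\ 1\le i\le Q\},
\]
where the $g_i$ are independent standard Gaussian vectors and $Q$ does not depend on $m$. The Gram matrix of these vectors together with $e_{-n-1}$ tends to the identity in probability. Hence the projection of $e_{-n-1}$ onto $\mathcal W$ tends to zero in probability.

By \eqref{eq:cond}, $\|z^\star\|\le N^2(1+\Gamma)$. For large $m$, the expected distance from $O^Tz_1^\star$ to $\mathcal W$ is therefore at least $c\,p_\varepsilon^n/2$. Some fixed $O$ gives at least this expected error. Thus every $n$-round solver has factor at least $c'p_\varepsilon^n$, with $c'>0$ independent of $n$ and of the solver.

If a solver has factor $\theta$, repeating it $j$ times gives $\theta^j\ge c'p_\varepsilon^{nj}$. Let $j\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
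Lemmas \ref{lem:equiv} and \ref{lem:lower} give $\tau^\star\ge np^n$ for every $n$. Let $x=p/(1-p)$ and $n=\lceil x\rceil$. Since $p^x\ge1/e$ and $p^2\ge(\kappa-1)/(\kappa+1)\ge1/3$,
\begin{equation}\label{eq:lower}
\tau^\star\ge\frac{p^2}{e(1-p)}\ge\frac{e^{\hat h_l+\hat\Lambda}}{6e}\ge\frac{\kappa}{10}e^{\hat\Lambda}.
\end{equation}
Now apply \eqref{eq:hat}.
\end{proof}

Large dimension is needed only to defeat arbitrary schemes. Suppose that a solver forms its query and output blocks as fixed scalar combinations of earlier blocks, with coefficients independent of the dimension. It then acts separately on the invariant planes and lines of $OSO^T$, and the squared errors add. For such solvers, Lemma \ref{lem:lower} holds with layers of dimension at most two.

\section{Contraction along a regularization path}\label{sec:upper}

We now connect $F$ to a strongly monotone map through maps $z\mapsto F(z)+Rz$, where $R=\diag(\lambda_kI)$. Nesting proximal steps along such a path is a form of the method of continuity; compare \cite{rockafellar,allenzhu}. The difficulty is that $F$ need not be monotone, so adding $R$ can make it singular. We first identify safe regularizations, and then find a path of length $O(1+\Lambda)$ through them.

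\subsection{Safe regularizations}

We parametrize $\lambda_k>0$ by $u_k>0$ through
\begin{equation}\label{eq:lambda}
\lambda_k\gamma_k=\frac2{u_k},\qquad\gamma_k=1+\frac{\lambda_k}2,
\end{equation}
so that $\lambda_k=\sqrt{1+4/u_k}-1$. Define
\[
\epsilon_k=1-\frac{G_k^2u_k}{1+u_{k+1}}\quad(1\le k<N),\qquad\epsilon_0=\epsilon_N=1,
\]
\[
\sigma_k=\frac12\min(\epsilon_{k-1},\epsilon_k)+\frac{\lambda_k}{4\gamma_k},\qquad\mu_k=\frac{\sigma_k}{\sqrt{u_k}}.
\]
With $u_k=1/\sinh^2h_k$, the equation $\epsilon_k=0$ is exactly the recursion \eqref{eq:rec}.

\begin{lemma}\label{lem:res}
Suppose that all $\epsilon_k\ge0$. If $A$ is the Jacobian of a hierarchy at any point and $(A+R)z=y$, then
\[
\sum_k\mu_k\|z_k\|^2\le2\sum_k\|y_k\|^2/\mu_k .
\]
\end{lemma}

\begin{proof}
Put $w_k=z_k+D_k^{-1}C_{k-1}z_{k-1}$, where terms outside the chain are zero. The equations become
\[
P_k:=D_kw_k+\lambda_kz_k-y_k=-B_kw_{k+1},\qquad Q_k:=D_k(z_k-w_k)=-C_{k-1}z_{k-1}.
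\]
Let $E_k^2=\|w_k\|^2+\lambda_k\|z_k\|^2$, and drop the index for a moment. The vectors $a=w+\lambda z/2$ and $b=z-w/2$ satisfy $\|a\|^2+\lambda\|b\|^2=(1+\lambda/4)E^2$. Contraction of the reduced layer gives
\begin{align*}
2\langle P+y,a\rangle+2\lambda\langle Q,b\rangle
&=2\langle Dw,w\rangle+\lambda\langle Dz,z\rangle+\lambda\langle D(z-w),z-w\rangle+\lambda\langle z,2w+\lambda z\rangle\\
&\ge(2+\lambda)E^2 .
\end{align*}
Now use $\|P\|^2\ge2\langle P,a\rangle-\|a\|^2$, the same inequality for $Q$ and $b$, and $\|a\|\le\sqrt\gamma E$. This yields
\begin{equation}\label{eq:energy}
\Big(\gamma_k+\frac{\lambda_k}4\Big)E_k^2\le G_k\|w_{k+1}\|^2+\lambda_kG_{k-1}\|z_{k-1}\|^2+2\sqrt{\gamma_k}\,\|y_k\|E_k .
\end{equation}

Multiply \eqref{eq:energy} by $\sqrt{u_k}$ and sum over $k$. By \eqref{eq:lambda}, the two terms containing $G_k$ add up to
\[
\frac{G_k\sqrt{u_k}}{\gamma_{k+1}\sqrt{u_{k+1}}}\Big(\sqrt{u_{k+1}}\,\gamma_{k+1}\|w_{k+1}\|^2+\sqrt{u_k}\,\gamma_k\lambda_k\|z_k\|^2\Big).
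\]
Since $u\gamma^2=u\gamma+1\ge u+1$, the prefactor is at most $\sqrt{1-\epsilon_k}\le1-\epsilon_k/2$. Moving these terms to the left gives
\[
\sum_k\sqrt{u_k}\,\gamma_k\sigma_kE_k^2\le2\sum_k\sqrt{u_k\gamma_k}\,\|y_k\|E_k .
\]
By Cauchy--Schwarz, the left side is at most $4\sum_k\|y_k\|^2/\mu_k$. Since $E_k^2\ge\lambda_k\|z_k\|^2$, it is at least $2\sum_k\mu_k\|z_k\|^2$.
\end{proof}

\subsection{A short path}

Lemma \ref{lem:res} allows $\lambda_k$ to move at a speed proportional to $\mu_k$. To provide this margin, we release a front from every layer and let it travel toward the slow layers with delays given by \eqref{eq:rec}. Fix $K=2000$.

\begin{lemma}\label{lem:path}
There are positive $C^1$ functions $u_k(t)$ on $\mathbb R$, and a positive time $T=O(1+\Lambda)$, with the following properties.
\begin{enumerate}
\item $0<\dot u_k\le u_k$, and $\log\dot u_k$ is $1$-Lipschitz.
\item For $t\le-2\Lambda$, all $u_k(t)$ equal $e^t/2$.
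\item At $t=T$ we have $u_k\ge K^2$ and $\dot u_k\ge u_k/2$.
\item At all times $\epsilon_k\ge0$ and $\sigma_k\ge v_k/16$, where
\[
v_k=\min\Big(1,\frac K{\sqrt{1+u_k}}\Big)\frac{\dot u_k}{u_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_{l,l}=0$ and $U_{k,l}=1/\sinh^2h_{k,l}$. Then $G_k^2U_{k,l}=1+U_{k+1,l}$ and $\tanh h_{k,l}=(1+U_{k,l})^{-1/2}$. For $k<l$ define
\[
\delta_{k,l}=K(\tanh h_{k,l}+\tanh h_{k+1,l}),\qquad G_k^2\psi_{k,l}(t+\delta_{k,l})=1+\psi_{k+1,l}(t),
\]
starting from $\psi_{l,l}(t)=e^t$. Thus $\psi_{k,l}(t)=U_{k,l}+V_{k,l}e^t$, where $V_{k,l}=\prod_{j=k}^{l-1}G_j^{-2}e^{-\delta_{j,l}}$. For $k<l$,
\begin{equation}\label{eq:UV}
U_{k,l}\ge e^{-2\Lambda},\qquad
\frac{U_{k,l}}{V_{k,l}}=\prod_{j=k+1}^{l-1}\cosh^2h_{j,l}\prod_{j=k}^{l-1}e^{\delta_{j,l}}\le e^{T_0},
\end{equation}
with $T_0=2\Lambda+K(2\Lambda+1)$. Set
\[
\bar u_k(t)=\min_{l\ge k}\psi_{k,l}(t),\qquad u_k(t)=\int_0^\infty e^{-s}\,\bar u_k(t-s)\,ds .
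\]

As functions of $x=e^t$, both $\bar u_k$ and $u_k$ are concave and strictly increasing, and vanish at $x=0$. Hence $\bar u_k/2\le u_k<\bar u_k$, and $\dot u_k=\bar u_k-u_k$ lies in $(0,u_k]$. Concavity makes $e^{-t}\dot u_k$ nonincreasing. Also $e^t\dot u_k$ is nondecreasing, since its derivative is $e^t\dot{\bar u}_k$ almost everywhere. This proves property 1. Property 2 follows from the first inequality in \eqref{eq:UV}.

Let $W_k=\min_lV_{k,l}$. By \eqref{eq:UV},
\[
W_k\ge e^{-T_0-2\Lambda},\qquad \bar u_k(t)\ge W_ke^t,\qquad u_k(t)\le W_k(e^{T_0}+e^t/2).
\]
At $T=T_0+2\Lambda+\log(2K^2)$ we obtain $K^2\le u_k\le\frac23\bar u_k$. This proves property 3.

For property 4, fix $t$ and $k<N$, and put
\[
a=1+u_{k+1}(t),\qquad\delta=\min\Big\{1,\ K\max\big((2a)^{-1/2},(1+2a/G_k^2)^{-1/2}\big)\Big\}.
\]
For $s\le t$, let $l$ attain the minimum in $\bar u_{k+1}(s)$. Then $G_k^2U_{k,l}=1+U_{k+1,l}\le2a$, so $\delta_{k,l}\ge\delta$. It follows that $G_k^2\bar u_k(s+\delta)\le1+\bar u_{k+1}(s)$. Averaging over the past gives
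\[
G_k^2u_k(s+\delta)\le1+u_{k+1}(s)\qquad\text{for all }s\le t.
\]
Take $s=t$ and $s=t-\delta$. By property 1 and $1-e^{-\delta}\ge\delta/2$, at time $t$ we have
\begin{equation}\label{eq:slack}
a\epsilon_k\ge\frac\delta2\max\big(G_k^2\dot u_k,\ \dot u_{k+1}\big).
\end{equation}

In particular $\epsilon_k\ge0$. If $\epsilon_k\le1/2$, then $a\le2G_k^2u_k$, and \eqref{eq:slack} gives $\epsilon_k\ge\delta\dot u_k/(4u_k)\ge v_k/8$. If $\epsilon_k>1/2$, then $\epsilon_k\ge v_k/8$ because $v_k\le1$. If $u_{k+1}\ge1$, then $a\le2u_{k+1}$, and \eqref{eq:slack} also gives $\epsilon_k\ge v_{k+1}/8$. Thus $\sigma_k\ge v_k/16$ in every layer with $u_k\ge1$. In the other layers $\lambda_k>1$, so $\sigma_k\ge\lambda_k/(4\gamma_k)>1/6$.
\end{proof}

\subsection{The nested scheme}

\begin{lemma}\label{lem:solver}
For every $\kappa\ge1$, there is a deterministic solver with factor $1/2$ in $\kappa e^{O(1+\Lambda)}$ rounds. It uses one evaluation per round, and each layer uses only the values of its own field.
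\end{lemma}

\begin{proof}
Along the path of Lemma \ref{lem:path}, put
\[
\omega_k=-\dot\lambda_k=\frac{2\dot u_k}{u_k^{3/2}\sqrt{u_k+4}}.
\]
By property 1, $\log\omega_k$ is $3$-Lipschitz. By property 4, $\omega_k\le32\mu_k$. At time $T$, properties 3 and 4 give $\omega_k\le32\mu_k/K$ and $\lambda_k\le2/u_k\le4\omega_k$.

Let $t_j=T-(j-1)/500$, and let $J=O(1+\Lambda)$ be the first index with $t_J\le-2\Lambda$. Set $R_0=0$ and, for $1\le j\le J$,
\[
R_j=R(t_j),\qquad\Delta_j=R_j-R_{j-1},\qquad\|z\|_{(j)}^2=\sum_k\omega_k(t_j)\|z_k\|^2 .
\]
Suppose that $\omega_k\le\alpha\mu_k$ at $t_j$, and that the $k$th diagonal entry of $\Delta_j$ is at most $\alpha'\omega_k(t_j)$. Lemma \ref{lem:res} then bounds the induced norm of $(A+R_j)^{-1}\Delta_j$ by $\sqrt2\,\alpha\alpha'$. We may take $(\alpha,\alpha')=(32/K,4)$ for $j=1$, and $(32,e^{3/500}/500)$ for $j\ge2$. In both cases,
\begin{equation}\label{eq:tenth}
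\|(A+R_j)^{-1}\Delta_j\|_{(j)}\le1/10 .
\end{equation}
By Lemma \ref{lem:res} and Hadamard's theorem, each $F+R_j$ is a diffeomorphism.

We construct procedures $\mathcal P_J,\dots,\mathcal P_0$. Procedure $\mathcal P_j$ treats the equation $F(z)-q+R_jz=b$ for any given $b$. From any initial point, it divides the error in $\|\cdot\|_{(j)}$ by at least four. Here $\|\cdot\|_{(0)}$ means $\|\cdot\|_{(1)}$.

At level $J$, property 2 gives $R_J=\lambda I$ with $\lambda\ge1.8e^\Lambda$, and the norm is a multiple of the Euclidean norm. We have $2\bar G\le e^\Lambda$, because $G_k=\sinh h_{k,k+1}$. By \eqref{eq:cond}, the map $H(z)=F(z)-q+\lambda z-b$ is strongly monotone with modulus $0.4\lambda$ and Lipschitz with constant $L=3\kappa\lambda$. Use the extragradient step \cite{korpelevich} $y=z-\eta H(z)$, $z^+=z-\eta H(y)$, with $\eta=1/(4L)$. If $H(\bar z)=0$, expanding the squares gives
\begin{align*}
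\|z^+-\bar z\|^2&\le\|z-\bar z\|^2-0.8\eta\lambda\|y-\bar z\|^2-(1-\eta^2L^2)\|y-z\|^2\\
&\le(1-0.4\eta\lambda)\|z-\bar z\|^2 .
\end{align*}
Thus $O(\kappa)$ steps provide $\mathcal P_J$.

Given $\mathcal P_j$, consider $\Psi(\xi)=(F+R_j)^{-1}(q+b+\Delta_j\xi)$. By \eqref{eq:tenth}, it is $1/10$-Lipschitz in $\|\cdot\|_{(j)}$. Its fixed point $\bar\xi$ solves the equation at level $j-1$. Run $\mathcal P_j$ from $\xi$, with right side $b+\Delta_j\xi$. The result $\xi^+$ satisfies
\[
\|\xi^+-\bar\xi\|_{(j)}\le\tfrac14\|\xi-\Psi(\xi)\|_{(j)}+\|\Psi(\xi)-\bar\xi\|_{(j)}\le\tfrac38\|\xi-\bar\xi\|_{(j)}.
\]
Let $\mathcal P_{j-1}$ perform this step twice. After the change of norm, its factor is at most $e^{3/500}(3/8)^2<1/4$.

Procedure $\mathcal P_0$ takes $O(\kappa2^J)$ rounds. Since $K^2\le u_k(T)\le e^T$, the weights $\omega_k(T)$ lie between $e^{-T}/2$ and $1$. Hence $O(T)$ repetitions with $b=0$ halve the Euclidean error. All operations other than evaluating $F-q$ are scalar linear combinations within a layer.
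\end{proof}

Lemmas \ref{lem:equiv} and \ref{lem:solver} prove the upper bound in Theorem \ref{thm:main}. The scheme has $O(1+\Lambda)$ nested clocks, each about twice as slow as the next. The number of time-scales it uses is thus set by $\Lambda$ rather than by $N$.

\section{Applications}\label{sec:app}

Throughout this section, $\kappa\ge\max(2,\bar G)$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{When depth is harmless}

\begin{corollary}\label{cor:criterion}
We have $\log(1+\Gamma)\le\Lambda\le\Gamma$. Consequently, over any family of depths and gain profiles, $\tau^\star/\kappa$ is bounded if and only if $\Gamma$ is bounded.
\end{corollary}

\begin{proof}
By \eqref{eq:rec},
\[
G_k\cdots G_{l-1}=\sinh h_{k,l}\prod_{k<j<l}\cosh h_{j,l}.
\]
This lies between $h_{k,l}$ and $(e^{h_{k,l}}-1)\exp\big(\sum_{k<j<l}h_{j,l}\big)$. Sum over $k$; the upper bounds telescope. Then apply Theorem \ref{thm:main}.
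\end{proof}

Individual gains may therefore exceed one, provided that their products along the chain are uniformly summable.

\begin{corollary}\label{cor:equal}
Let all gains equal $G$.
\begin{enumerate}
\item If $G<1$, then $\tau^\star\le\kappa e^{C/\sqrt{1-G}}$ for all $N$. For $1/2\le G<1$, also $\sup_N\tau^\star\ge\frac\kappa{10}e^{c/\sqrt{1-G}}$.
\item If $G=1$, then $c\kappa e^{2\sqrt N}\le\tau^\star\le\kappa e^{C\sqrt N}$.
\item If $G>1$ and $r=G+\sqrt{G^2-1}$, then $\frac\kappa{10}r^{N-1}\le\tau^\star\le\kappa e^{C\sqrt N}r^{CN}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\Lambda=\sum_{j=1}^{N-1}h_j$, where $1/\sinh^2h_j=\sum_{i=1}^jG^{-2i}$.

For $G<1$, this last sum lies between $jG^{-j}$ and $jG^{-2j}$. Hence $cG^j/\sqrt j\le h_j\le G^{j/2}/\sqrt j$. Summing over $j$ and applying Theorem \ref{thm:main} proves the first claim.

For $G\ge1$ we have $\sinh^2h_j\le G^2-1+1/j$. Hence $\Lambda\le N\arccosh G+2\sqrt N$, which gives the remaining upper bounds.

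For their lower bounds use \eqref{eq:lower}. If $G=1$, then $1/\sinh^2\hat h_{N-j}=j+1/(\kappa^2-1)$, so $\hat\Lambda=2\sqrt N+O(1)$. If $G>1$, the increasing map $h\mapsto\arcsinh(G\tanh h)$ fixes $\arccosh G=\log r$. Since $\hat h_N\ge\log r$, every $\hat h_k$ is at least $\log r$.
\end{proof}

The first claim is not a small-gain statement about \eqref{eq:layers}. That system, normalized as in \eqref{eq:norm}, can be unstable for any $G>1/2$. To see this, identify $\mathbb R^2$ with $\mathbb C$. Take $D_k=1$ and $B_k=C_k=\zeta$, with $|\zeta|^2=G$ and $\operatorname{Re}\zeta=1/2$. The matrix $A$ is Toeplitz except for one entry. As $N\to\infty$, therefore, $N^{-1}\operatorname{tr}e^{-tA}$ tends to $e^{-t(1+\zeta^2)}I_0(2t\zeta)$, where $I_0$ is the modified Bessel function. The modulus of this limit grows as $t^{-1/2}e^{(G-1/2)t}$. For large $N$, some eigenvalue of $A$ must have negative real part.

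\subsection{Continuous time and PD architectures}

The lower bound also applies to continuous time systems of bounded bandwidth. These may have arbitrary time constants, filters and observers.

\begin{corollary}\label{cor:ct}
Consider an architecture $\dot\xi=\Phi(\xi)$, $z=\pi(\xi)$. Suppose that $\pi$ is known, that $\xi(0)$ is computed from $z(0)$, and that $\Phi(\xi)$ is computable in one round. Suppose also that, on all linear hierarchies with constant load, $\Phi$ is $\Omega$-Lipschitz, $\pi$ is $M$-Lipschitz, and
\[
\|\Phi(\xi(0))\|\le M\|z(0)-z^\star\|,\qquad\|z(t)-z^\star\|\le Me^{-\alpha t}\|z(0)-z^\star\|,
\]
with $\Omega,M,\alpha$ independent of the dimensions. Then $\alpha\le11\,\Omega\,e^{-\hat\Lambda}/\kappa$.
\end{corollary}

\begin{proof}
At time $t=n/(e^2\Omega)$, the $n$th Picard iterate differs from $\xi(t)$ by at most
\[
\frac{\|\Phi(\xi(0))\|}\Omega\sum_{j>n}\frac{(\Omega t)^j}{j!}\le\frac{\|\Phi(\xi(0))\|}\Omega e^{-n}.
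\]
Replace the integrals by Riemann sums. A sufficiently fine mesh, independent of the dimensions, at most doubles this bound. Each iteration then takes one round, so we obtain a solver with factor $O(e^{-\alpha n/(e^2\Omega)}+e^{-n})$. Since $p>1/e$, Lemma \ref{lem:lower} forces $\alpha\le e^2\Omega\log(1/p)$. Finally, $\log(1/p)\le2/(e^{\hat h_l+\hat\Lambda}-1)\le1.47e^{-\hat\Lambda}/\kappa$.
\end{proof}

PD dynamics can escape this bound, because its multipliers act through $A^T$. Put $L=\kappa+1+2\bar G$ and $\chi=LN^2(1+\Gamma)$, and consider
\begin{equation}\label{eq:pd}
\ell(z,\nu,t)=\frac1L\nu^T(F(z)-q(t))-\|\nu\|^2,\qquad\dot z=-\partial_z\ell,\qquad\dot\nu=\partial_\nu\ell .
\end{equation}
Only neighboring layers interact in this flow. Its field is $3$-Lipschitz on linear hierarchies.

\begin{lemma}\label{lem:pd}
For every hierarchy and every $C^1$ load, the solutions of \eqref{eq:pd} with $\nu(0)=0$ satisfy
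\[
\|z(t)-z^\star(t)\|\le\sqrt2\,\chi\,e^{-t/(2\chi^2)}\|z(0)-z^\star(0)\|+2\sqrt2\,\chi^3\sup_s\|\dot z^\star(s)\|.
\]
\end{lemma}

\begin{proof}
We apply a skew metric, as in \cite{nguyen}, to the residual $y=(F(z)-q)/L$. Let $x=y-2\nu$, $V=\|y\|^2+\|x\|^2$ and $H=AA^T/L^2$. By \eqref{eq:cond}, $\chi^{-2}I\preceq H\preceq I$. We have $\dot y=-H(y-x)/2-\dot q/L$, $\dot x=\dot y-2x$ and $\|\dot q\|\le L\|\dot z^\star\|$. Hence
\[
\tfrac12\dot V=-\tfrac12y^THy+\tfrac12x^THx-2\|x\|^2-\tfrac1L\langle y+x,\dot q\rangle\le-\frac V{2\chi^2}+\sqrt{2V}\,\|\dot z^\star\|.
\]
Integrate this inequality for $\sqrt V$, and use $\|y\|\le\|z-z^\star\|\le\chi\|y\|$.
\end{proof}

At $G=1$, the PD flow has a time constant polynomial in $N$, whereas every architecture in Corollary \ref{cor:ct} needs at least $c\kappa e^{2\sqrt N}/\Omega$. The critical growth is therefore not explained by the condition number of $F$. For $1<G\le3/2$ the advantage is exponential, since $G^2<G+\sqrt{G^2-1}$ in that range.

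\section{Concluding remarks}

For chains of contracting layers accessed through their vector fields, one scalar recursion determines the cost of depth, up to a constant factor in the exponent. It gives an exact criterion for the lag to be independent of depth, and it locates the transition at unit loop gain. The parameter $\kappa$ of the individual layers is paid only once.

The constant in our upper bound is large, so the scheme establishes what is possible and is not a practical design. We have not determined the exact constant in the exponent. Noisy evaluations, state-dependent metrics and interactions beyond neighboring layers are not covered.

\begin{thebibliography}{99}
\bibitem{simon} H. A. Simon, ``The architecture of complexity,'' \emph{Proc. Amer. Philos. Soc.}, vol. 106, 1962.
\bibitem{chiang} M. Chiang, S. H. Low, A. R. Calderbank, and J. C. Doyle, ``Layering as optimization decomposition: A mathematical theory of network architectures,'' \emph{Proc. IEEE}, vol. 95, 2007.
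\bibitem{nguyen} H. D. Nguyen, T. L. Vu, K. Turitsyn, and J.-J. Slotine, ``Contraction and robustness of continuous time primal-dual dynamics,'' arXiv:1803.05975, 2018.
\bibitem{lohmiller} W. Lohmiller and J.-J. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{davydov} A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, ``Time-varying convex optimization: A contraction and equilibrium tracking approach,'' arXiv:2305.15595, 2023.
\bibitem{cothren} L. Cothren, F. Bullo, and E. Dall'Anese, ``Online feedback optimization and singular perturbation via contraction theory,'' arXiv:2310.07966, 2023.
\bibitem{carnevale} G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.
\bibitem{picallo} M. Picallo, S. Bolognani, and F. D\"orfler, ``Sensitivity-conditioning: Beyond singular perturbation for control design on multiple time scales,'' arXiv:2101.04367, 2021.
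\bibitem{ji} K. Ji and Y. Liang, ``Lower bounds and accelerated algorithms for bilevel optimization,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{pan} Z. Pan, ``PSK: A matrix-free single-loop method for K-level physics-based control,'' arXiv:2611.19660, 2026.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{ortega} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' \emph{J. ACM}, vol. 71, 2024.
\bibitem{rockafellar} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, 1976.
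\bibitem{allenzhu} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{korpelevich} G. M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekon. Mat. Metody}, vol. 12, 1976.
\end{thebibliography}
\end{document}
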